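# One Feature Suffices: A Sign Argument for Vacuous Regularized Off-Policy TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Difference (TD) learning can be very inaccurate when it is trained off-policy with linear features. Manek and Kolter showed that $\ell_2$ regularization need not help: there is an instance with a nearly exact basis where no regularization strength beats predicting zero. Their argument uses two features, a numerically located root, and a rational formula for the error. We give a short proof that needs none of these. Our only feature is the value function plus a small constant, and we choose the sampling distribution so that the learned weight is always negative. The argument applies to every finite discounted Markov process that has a unique stationary distribution, positive values, and at least one negative reward, including the original three-state process. It allows arbitrarily small representation error and gives a strict inequality at every regularization strength, including zero.

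## 1 Introduction

TD learning estimates the value function of a Markov process (MP) by fitting each prediction to a reward plus a discounted later prediction. When states are sampled off-policy, its fixed point can be far from the true values even though the basis represents them almost perfectly [4]. An $\ell_2$ penalty is a natural remedy, and it is an ingredient of convergent off-policy algorithms [7].

The main result of Manek and Kolter [5, Example 1] is that this remedy can fail completely. At some off-policy distribution the model is *vacuous*: for every penalty coefficient $\eta\ge0$, its error is at least that of the zero function. To show this, they invert a $2\times2$ matrix that depends on $\eta$ and on the distribution, solve numerically for the distribution, and expand the error as a rational function of $\eta$. The shortest earlier argument we know is a variant in their Appendix B.3. It also inverts the matrix and solves for a root, and its model ties with zero instead of losing to it.

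We replace these computations with the following observations.

**Vacuity follows from two signs.** With one feature, the regularized weight is a ratio of scalars, $b/(A+\eta)$. If $b<0<A$, it is negative for all $\eta\geq 0$ at once. If the feature and the true values are positive, every prediction then has the wrong sign, so the error never has to be computed.

**A constant shift produces these signs.** Taking the feature to be the value function plus a positive constant forces $A>b$ under every sampling distribution, however small the constant is. We only have to sample so that $b$ is slightly negative, and one negative reward makes that possible.

Section 3.1 contains the whole proof. Sections 3.2 and 3.3 reuse the sign argument for small-$\eta$ error and for other penalties. We do not revisit the emphatic or neural network examples of [5].

## 2 Preliminaries and Notation

We consider an $n$-state MP with transition matrix $P$, rewards $R\in\mathbb R^n$, discount $\gamma\in[0,1)$, and a unique stationary distribution $\pi$. Its value function $V=\sum_{j\ge0}\gamma^jP^jR$ satisfies

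$$(I-\gamma P)V=R.$$

A sampling distribution $\mu$ is *off-policy* if $\mu\ne\pi$. Let $D=\operatorname{diag}(\mu)$. For a basis $\Phi\in\mathbb R^{n\times k}$, the regularized TD fixed point is

$$w^*(\eta)=(A+\eta I)^{-1}b,\qquad A=\Phi^\top D(I-\gamma P)\Phi,\qquad b=\Phi^\top DR. \tag{1}$$

The *representation error* is $\|\Pi_\mu V-V\|$, where $\Pi_\mu=\Phi(\Phi^\top D\Phi)^{-1}\Phi^\top D$ and $\|\cdot\|$ is the Euclidean norm. The model is *vacuous* if $\|\Phi w^*(\eta)-V\|\ge\|V\|$ for all $\eta\ge0$. These definitions follow [5].

We write $\phi$ for a one-column basis and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise.

## 3 Our Counterexamples

We need only two properties of the MP: all values are positive, and some reward is negative. The three-state MP of [5] has both. There $\gamma=0.99$, every row of $P$ is $[1/4,\ 1/4,\ 1/2]$, and $V=[1,\ 2.2,\ 1.05]^\top$, so $R_1=1-0.99\cdot1.325<0$.

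### 3.1 Every amount of regularization can be worse than predicting zero.

**Example 1 (main theorem).** Take any MP as in Section 2 with $V>0$ and at least one negative reward, and any $\epsilon>0$. There are a feature $\phi$ and a full-support off-policy distribution $\mu$, with representation error at most $\epsilon$, such that $w^*(\eta)$ exists for every $\eta\ge0$ and

$$\|\phi w^*(\eta)-V\|>\|V\|=\lim_{\eta'\to\infty}\|\phi w^*(\eta')-V\|. \tag{2}$$

*Details.* Let $\phi=V+t\mathbf 1$ with $t>0$. Since $P\mathbf 1=\mathbf 1$, we have $(I-\gamma P)\phi=R+(1-\gamma)t\mathbf 1$. Hence, for every $\mu$,

$$b=\sum_s\mu_s\phi_sR_s,\qquad A=b+(1-\gamma)\,t\sum_s\mu_s\phi_s>b. \tag{3}$$

Some reward is negative, and some reward is positive because $V>0$. So $b$, which is linear in $\mu$, takes both signs on full-support distributions and vanishes at one of them. At that distribution $A>0$. Now move a little mass toward a state with negative reward. Every sufficiently small move gives $b<0<A$, so we can also keep $\mu\ne\pi$. Then

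$$w^*(\eta)=\frac{b}{A+\eta}<0\qquad\text{for all }\eta\ge0.$$

Thus $\phi w^*(\eta)<0<V$: at each state, the prediction is farther from the true value than zero is. Since $w^*(\eta)\to0$ as $\eta\to\infty$, this proves (2).

It remains to choose $t$. Because $\Pi_\mu\phi=\phi$, we have $\Pi_\mu V-V=t(\mathbf 1-\Pi_\mu\mathbf 1)$. Whatever $\mu$ is,

$$0<(\Pi_\mu\mathbf 1)_s=\phi_s\frac{\sum_i\mu_i\phi_i}{\sum_i\mu_i\phi_i^2}\le\frac{\max\phi}{\min\phi}\le\frac{\max V}{\min V}=:\kappa.$$

As $\kappa\ge1$, the representation error is at most $t\kappa\sqrt n$. We take $t=\epsilon/(\kappa\sqrt n)$. □

This fixed point is stable. Since $A+\eta>0$, the expected update $w\leftarrow w+\alpha\,(b-(A+\eta)w)$ converges to it whenever $0<\alpha<2/(A+\eta)$.

As in [5], the basis is part of the construction. For completeness, Appendix A also proves strict vacuity with the particular two-column basis used there. Example 1 does not depend on that appendix.

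### 3.2 The same feature exhibits small-$\eta$ error.

On two states, the construction has a closed form. It also recovers the singularity of [5, Example 2].

**Example 2.** Let all entries of $P\in\mathbb R^{2\times2}$ equal $1/2$, and let $\gamma=4/5$. For $0<t<1$, set

$$\phi=[1,\ 2]^\top,\qquad V=\phi-t\mathbf 1,\qquad R=(I-\gamma P)V,\qquad \mu=[1-p,\ p].$$

(a) If $1/9<p<(1+t)/(9-t)$, then (2) holds for every $\eta\ge0$.

(b) If $p=1/10$, the error of the fixed point is below $26t$ at $\eta=0$, is unbounded as $\eta\to1/50$, and exceeds $\|V\|$ for every $\eta>1/50$.

*Details.* Here $(I-\gamma P)\phi=[-1/5,\ 4/5]^\top$, so $A=(9p-1)/5$. By (3),

$$w^*(\eta)=\frac{9p-1-t(1+p)}{9p-1+5\eta}.$$

The interval in (a) is exactly the condition $b<0<A$. In (b), the weight is $(1+11t)/(1-50\eta)$. Its error vector at $\eta=0$ is $[12t,\ 23t]^\top$, it has a pole at $1/50$, and it is negative beyond the pole. □

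### 3.3 Other convex penalties do not help.

Manek and Kolter suggest that vacuity should extend to other regularizers and leave this for future work. For our construction, the two signs already imply it.

**Example 3.** Take $\phi$ and $\mu$ as constructed in Example 1. Let $\eta\ge0$, and let $h:\mathbb R\to\mathbb R$ be convex and minimized at zero. Then $\|\phi w-V\|\ge\|V\|$ in both of the following cases:

(a) $w$ is a penalized TD fixed point, meaning $b-Aw\in\eta\,\partial h(w)$.

(b) $w$ minimizes the penalized gradient-TD objective $(Aw-b)^2/(\phi^\top D\phi)+\eta h(w)$.

*Details.* It suffices to rule out $w>0$. For such $w$ we have $b-Aw<0$, while every subgradient of $h$ at $w$ is non-negative. This excludes (a). We also have $(Aw-b)^2>b^2$ and $h(w)\ge h(0)$, so zero has a strictly smaller objective. This excludes (b). □

## 4 Related Work

The notion of vacuity and the result we reprove are due to Manek and Kolter [5]. Their main example aims to confine the regularization path to a half-space, and our negative half-line is the one-dimensional form of that idea. Their Appendix B.3 selects a distribution at which the learned weights vanish, which is the point $b=0$ where our proof starts. We add the constant shift, which guarantees $A>0$ at that point without any calculation.

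The closest earlier construction is that of Kolter [4]. It uses the uniform two-state chain, obtains a single feature by perturbing one entry of $V$, and tunes $\mu$ to make the unregularized error arbitrarily large. We borrow this plan of perturbing $V$ and then tuning $\mu$. Zhang et al. [7] use Kolter's example to illustrate the benefit of regularization.

**Other small examples.** A TD weight of the wrong sign already appears in Bertsekas's example [2], which concerns unregularized TD on an undiscounted absorbing chain. The feature $[1,\ 2]^\top$ is classical. Scherrer [6] computes its TD fixed point on an absorbing two-state chain with general rewards, and Geist et al. [3] compare $\ell_1$ regularization paths on a two-state chain. Scherrer [6] and Amortila et al. [1] give general formulas for the TD error in terms of the part of $V$ that the basis misses. Equation (3) is an elementary identity of the same kind.

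## 5 Conclusion

The vacuity theorem of [5] follows from the inequality $A>b$, which holds whenever a positive value function is shifted upward by a constant and used as the feature. If some reward is negative, a sampling distribution can place zero between $b$ and $A$, and no $\ell_2$ penalty can then correct the sign of the weight.

Like the original, this is an existence result. The interval of distributions in Example 2(a) shrinks with the representation error, and we make no claim about how often such distributions arise in practice.

## A Details for the Original Basis

Keeping the basis of [5] requires the arithmetic that Example 1 avoids, but a sign argument still works. We negate the second column of that basis, which leaves $\Phi w^*(\eta)$ unchanged:

$$\Phi=\begin{bmatrix}1&0\\0&2.2\\c&c\end{bmatrix},\qquad c=\frac{1.05+\epsilon}{2},\qquad\epsilon=10^{-4}.$$

In these coordinates, the half-space used in [5] is $w_1+w_2\le0$. Membership in it does not by itself imply vacuity: $w=[-1/2,\ 1/2]^\top$ has squared error $4.5625$, whereas $\|V\|^2=6.9425$. We instead use the normal vector $u=\Phi^\top V\approx[1.551,\ 5.391]^\top$. If $u^\top w<0$, then

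$$\|\Phi w-V\|^2=\|V\|^2-2u^\top w+\|\Phi w\|^2>\|V\|^2. \tag{4}$$

**Example 4.** For the three-state MP of Section 3 with this basis, there is $p\in(0.10,\ 0.11)$ such that the off-policy distribution $\mu=[0.56(1-p),\ 0.56p,\ 0.44]$ gives $\|\Phi w^*(\eta)-V\|>\|V\|$ for all $\eta\ge0$.

*Details.* Let $e_3=[0,0,1]^\top$ and $g=\Phi^\top D(I-\gamma P)e_3$. Since $V=\Phi\mathbf 1-\epsilon e_3$, we have $b=A\mathbf 1-\epsilon g$. The $2\times2$ inverse formula gives

$$u^\top w^*(\eta)=\frac{(\det A)\,u^\top\mathbf 1-\epsilon\,u^\top\operatorname{adj}(A)g+\eta\,u^\top b}{\det A+\eta\operatorname{tr}A+\eta^2}. \tag{5}$$

The entries of $A$, $b$ and $g$ are affine in $p$, so they lie between their endpoint values, shown here to four decimal places.

| $p$ | $A_{11}$ | $A_{12}$ | $A_{21}$ | $A_{22}$ | $b_1$ | $b_2$ | $g_1$ | $g_2$ |
|---|---|---|---|---|---|---|---|---|
| 0.10 | 0.2523 | −0.4700 | −0.0584 | 0.1074 | −0.2176 | 0.0490 | −0.1328 | 0.0557 |
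| 0.11 | 0.2496 | −0.4654 | −0.0647 | 0.1246 | −0.2158 | 0.0599 | −0.1300 | 0.0496 |

Throughout the interval, $\operatorname{tr}A>0$ and $u^\top b\le-1.55\cdot0.215+5.4\cdot0.06<0$. Both entries of $\operatorname{adj}(A)g$ are bounded below by a positive constant:

$$A_{22}g_1-A_{12}g_2\ge-0.125\cdot0.133+0.465\cdot0.049>0.003,$$

$$A_{11}g_2-A_{21}g_1\ge0.249\cdot0.049-0.065\cdot0.133>0.003.$$

Finally, $\det A<-0.0003$ at $p=0.10$ and $\det A>0.0009$ at $p=0.11$. By continuity, some $p$ between them has $0<\det A<0.003\,\epsilon$. At this $p$, for every $\eta\ge0$, the denominator of (5) is positive, and the numerator is negative because $u>0$. The claim follows from (4). □
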